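\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{remark}{REMARK}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\BM}{\mathbb{W}}
\newcommand{\hb}{\hat\beta_n}
\newcommand{\hW}{\widehat W}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\xrightarrow{d}}

\begin{document}

\title{A likelihood ratio test for averages and contrasts of monotone baseline hazards in the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratio test of one linear constraint on the logarithms of monotone baseline hazards, evaluated at $K$ separated time points or in $K$ strata of a Cox model. For $K=1$ the null limit is known to be the Banerjee--Wellner distribution. We characterize the constrained estimator and derive the limit for arbitrary weights. If $K$ grows and no weight dominates, the limit is a $\chi^2_1$ variable multiplied by exactly $1/2$. It does not depend on the weights, the hazards, the covariates or the censoring. For strata of size $m$ this holds when $K=o(m^{2/3})$, and this range is sharp. Inverting the test gives confidence intervals that need no tuning parameter and agree asymptotically with those based on the true derivatives of all the hazards.
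\end{abstract}

\section{Introduction}

The Cox model~\cite{cox} describes the effect of covariates on a lifetime through a regression coefficient and an unspecified baseline hazard $\lambda_0$. If $\lambda_0$ is known to be monotone, it can be estimated by maximum likelihood without smoothing. Lopuha\"a and Nane~\cite{LN} showed that this estimator converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution. The multiple involves $\lambda_0'$, which is hard to estimate. Nane~\cite{nane} avoided this difficulty by proving that the likelihood ratio statistic for $\lambda_0(x_0)=\theta_0$, with the partial likelihood estimator substituted for the regression coefficient, converges to the universal distribution $\mathbb D$ of Banerjee and Wellner~\cite{BW}.

Users of the Cox model usually compare or combine hazards. They may want the ratio of the hazards at two times, the geometric mean of the hazard over a schedule of visits, or the average log hazard ratio at time $x_0$ in a trial stratified by centre and by treatment. Each of these leads to a hypothesis
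\begin{equation}\label{H0}
H_0:\ \sum_{j=1}^K w_j\log\lambda_{0s_j}(x_j)=\theta ,
\end{equation}
where $\lambda_{0s}$ is the baseline hazard of stratum $s$. This is still a single constraint. In regular models every such constraint gives the same limit, $\chi^2_1$. We ask whether $\mathbb D$ plays that role for monotone baseline hazards, and if not, what replaces it.

There are two natural guesses. The limit might remain $\mathbb D$. Or it might approach $\chi^2_1$ as $K$ grows, since the estimator of the sum becomes normal, and $\chi_1^2$ is the limit for regular functionals such as a survival probability~\cite{murphy}. Both guesses are wrong. Theorem~\ref{thm:general} gives the limit for arbitrary weights, and Theorem~\ref{thm:half} shows that, when no weight dominates,
\[
2\log\xi_n(\theta)\law\tfrac12\,\chi^2_1 .
\]
The right-hand side is a scaled variable, not a mixture with an atom at zero. The result holds already in the unstratified model of~\cite{nane}. Its explanation is that the inverse curvature of the profile loglikelihood is asymptotically twice the variance of the estimator.

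The likelihood ratio method for one value of a monotone function has been extended to many models and degrees of smoothness, see e.g.~\cite{B07,B08,GJ,DHZ,doss}. We know of no corresponding result for a constraint that couples a growing number of values. The closest work is that of Banerjee, Durot and Sen~\cite{BDS}. They prove asymptotic normality of the average of up to $m^{4/15-\eps}$ identically distributed isotonic estimators of a function value, each based on $m$ observations, and they estimate its variance from the spread of the replicates. In~\eqref{H0} the terms estimate different quantities, so that device is not available. The admissible number of terms is governed by the bias, which Dai, Song, Barber and Raskutti~\cite{DSBR} showed to be of order $m^{-2/3}$, up to logarithms, in isotonic regression. We use two further ideas from the literature. Groeneboom and Jongbloed~\cite{GJ} treat a pointwise constraint by adding a Lagrange multiplier to the cumulative sum diagram. The Brownian moment identity behind the factor $1/2$ is due to Groeneboom~\cite{G11}, and is connected with the work of Meyer and Woodroofe~\cite{MW} on degrees of freedom.

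Section~\ref{sec:def} states the model and the assumptions. Section~\ref{sec:char} characterizes the estimators and gives an integral formula for the statistic. The limit theorems are proved in Section~\ref{sec:limit}, after some preparatory lemmas. Section~\ref{sec:ci} treats confidence intervals and shows that the range of $K$ is sharp.

\section{Definitions and assumptions}\label{sec:def}

There are $S\ge1$ independent strata. Stratum $s$ consists of $m_s$ independent copies $(T_{si},\Delta_{si},Z_{si})$ of a follow-up time, a censoring indicator and a covariate vector in $\R^p$. Given the covariate $z$, the event and censoring times are independent, and the event time has hazard $\lambda_{0s}(x)\mathrm e^{\beta_0'z}$. Censoring is non-informative. The covariate and censoring distributions may vary with $s$.

We assume $m\le m_s\le C_0m$, put $n=\sum_sm_s$, and let $m\to\infty$. The constant $C_0$, the vector $\beta_0$ and the intervals $I,J$ below are fixed. Everything else may depend on $m$. Writing $\{\cdot\}$ for an indicator, let
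\[
Y_s(\beta,x)=\sum_{i=1}^{m_s}\{T_{si}\ge x\}\,\mathrm e^{\beta'Z_{si}},\qquad \Phi_s(x)=m^{-1}\E Y_s(\beta_0,x).
\]
For deterministic design points $(s_j,x_j)$ and weights $w_j\neq0$, $j=1,\ldots,K$, and for a vector $\lambda=(\lambda_s)$ of hazards, put $\psi(\lambda)=\sum_jw_j\log\lambda_{s_j}(x_j)$. Thus~\eqref{H0} reads $\psi(\lambda_0)=\theta$.

Let $I$ and $J$ be compact intervals in $(0,\infty)$, with $I$ in the interior of $J$, and let $\delta_m=m^{-1/3}\log m$. We make the following assumptions.
\begin{description}
\item[(A1)] $|Z_{si}|\le C_0$, and the estimator $\hb$ satisfies $\hb-\beta_0=O_p(n^{-1/2})$.
\item[(A2)] Each $\lambda_{0s}$ is monotone on $(0,\infty)$, in a known direction. On $J$, the functions $\lambda_{0s}$, $|\lambda_{0s}'|$ and $\Phi_s$ take values in $[1/C_0,C_0]$, while $\lambda_{0s}''$ and $\Phi_s'$ are bounded by $C_0$ in absolute value and are $C_0$-Lipschitz.
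\item[(A3)] All $x_j$ lie in $I$, design points in the same stratum are at least $3\delta_m$ apart, and $K=O(m^{2/3})$.
\end{description}
The stratified log partial likelihood is concave, its score at $\beta_0$ has variance $O(n)$, and for bounded covariates its Hessian changes by a bounded factor on bounded sets. Its maximizer therefore satisfies (A1) if, with probability tending to one, the smallest eigenvalue of the observed information at $\beta_0$ exceeds a positive multiple of $n$.

The results are expressed in terms of
\begin{equation}\label{qb}
q_j=\left(\frac{2m\lambda^2\Phi}{|\lambda'|}\right)^{1/3},\qquad
b_j=\frac13\left(\frac{\lambda\lambda''}{(\lambda')^2}-\frac{\lambda\Phi'}{\lambda'\Phi}\right)-\frac76 ,
\end{equation}
where $\lambda=\lambda_{0s_j}$, $\Phi=\Phi_{s_j}$ and their derivatives are evaluated at $x_j$, and of
\begin{equation}\label{omega}
\rho_m^2=\sum_{j=1}^K\frac{w_j^2}{q_j^2},\qquad \omega_{mj}=\frac{w_j}{q_j\rho_m}.
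\end{equation}
Note that $q_j\asymp m^{1/3}$ and $\sum_j\omega_{mj}^2=1$, so that
\begin{equation}\label{l1}
\sum_j|\omega_{mj}|/q_j=O(K^{1/2}m^{-1/3})=O(1).
\end{equation}
Throughout, $c$ and $C$ denote positive constants that do not depend on $m$, $s$ or $j$.

\section{The likelihood ratio method and the characterization of the estimators}\label{sec:char}

\subsection{Nondecreasing baseline hazards}

Let $\tau_s$ be the largest follow-up time in stratum $s$, and let $N_s$ be the counting measure of the uncensored times in $[0,\tau_s)$. As in~\cite{LN,nane}, an event at $\tau_s$ is left out, because it would make the likelihood unbounded. Let $\hW_s$ be the measure with density $Y_s(\hb,\cdot)$. Up to a constant, the loglikelihood at $\beta=\hb$ is
\[
L(\lambda)=\sum_s\left(\int\log\lambda_s\dd N_s-\int\lambda_s\dd\hW_s\right).
\]
Strata without design points are omitted from this sum. The likelihood ratio statistic is
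\[
2\log\xi_n(\theta)=2\sup L(\lambda)-2\sup_{\psi(\lambda)=\theta}L(\lambda),
\]
where both suprema are over monotone hazards. For $S=K=w_1=1$ it is the statistic of~\cite{nane}, with $\theta=\log\theta_0$.

For a measure $W$ and a signed measure $\nu$ on an interval, an interior point $x$, and $a\in\R$, define
\begin{equation}\label{Psi}
M^+(a)=\sup_{B}\,(aW-\nu)(B),\qquad M^-(a)=\sup_{B'}\,(\nu-aW)(B'),\qquad \Psi=M^+-M^- .
\end{equation}
Here $B$ runs over the bounded intervals with left endpoint $x$, and $B'$ over those with right endpoint $x$. These intervals do not contain $x$ and may be empty. Both $M^+$ and $M^-$ are convex; the first is nondecreasing and the second nonincreasing.

\begin{lemma}\label{lem:char}
Let $W$ be a finite measure with positive density on $[0,\tau)$. Let $\nu$ be a signed measure with finite support in $[0,\tau)$ and first atom $x_*$, and suppose that $\nu[0,x]>0$ for all $x\ge x_*$. Then $\int\log\lambda\dd\nu-\int\lambda\dd W$ has a maximizer $\lambda^\nu$ among the nondecreasing $\lambda\geq0$ with $\lambda(x_*)>0$, such that for each $x\in(x_*,\tau)$ the value $\lambda^\nu(x)$ is the unique positive root of
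\begin{equation}\label{root}
\Psi(a)=\nu\{x\}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the diagram of the points $(W(A),\nu(A))$, where $A$ runs over the initial intervals $[0,x)$ and $[0,x]$. It is a finite union of closed horizontal segments. The vertices of its greatest convex minorant (GCM) are the origin and the points given by certain initial intervals $[0,x_*)=A_0\subset\cdots\subset A_k=[0,\tau)$. Let $\lambda^\nu$ be zero on $A_0$ and equal to the corresponding slope, which is positive, on $A_i\setminus A_{i-1}$.

The measure $\dd\pi=\dd\nu-\lambda^\nu\dd W$ satisfies $\pi(A)\ge0$ for every initial interval, with equality for each $A_i$. Hence, with integrals taken over $[x_*,\tau)$, we have $\int\log\lambda^\nu\dd\pi=0$, and $\int\log\lambda\dd\pi\le0$ for each integrable competitor $\lambda$. Since $\lambda-\lambda^\nu\ge\lambda^\nu\log(\lambda/\lambda^\nu)$, the criterion at $\lambda$ exceeds that at $\lambda^\nu$ by at most $\int\log(\lambda/\lambda^\nu)\dd\pi\le0$.

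Now let $x\in A_i\setminus A_{i-1}$ and $a=\lambda^\nu(x)$. The function
\[
F(A)=(\nu-aW)(A)=\pi(A)+\int_A(\lambda^\nu-a)\dd W
\]
is minimal over initial intervals at both $A_{i-1}$ and $A_i$. Therefore $M^-(a)=F([0,x))-\min F$ and $M^+(a)=F([0,x])-\min F$, which gives~\eqref{root}. For $a>0$, the supremum $M^+(a)$ is positive and is attained by an interval of positive length. So $\Psi$ is strictly increasing on $(0,\infty)$.
\end{proof}

Adding $t\psi(\lambda)$ to $L(\lambda)$ amounts to replacing $N_s$ by
\[
\nu_s^t(B)=N_s(B)+t\sum_{j:\,s_j=s}w_j\{x_j\in B\}.
\]
Call $t$ \emph{admissible} if in each stratum the design points lie strictly between the first event and $\tau_s$, and $\nu_s^t$ satisfies the condition of Lemma~\ref{lem:char}. The admissible values, if there are any, form an interval containing zero. For such $t$, let $\hat\lambda^t$ be the maximizer of $L+t\psi$ given by Lemma~\ref{lem:char}, and put $\hat\psi(t)=\psi(\hat\lambda^t)$.

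\begin{lemma}\label{lem:dual}
The function $\hat\psi$ is continuous and nondecreasing. If $t^*$ is admissible and $\hat\psi(t^*)=\theta$, then $\hat\lambda^{t^*}$ maximizes $L$ under $H_0$, and
\[
2\log\xi_n(\theta)=2\int_0^{t^*}\big(\theta-\hat\psi(t)\big)\dd t .
\]
\end{lemma}

\begin{proof}
Both sides of~\eqref{root} are jointly continuous in $(a,t)$, and $\Psi$ is strictly increasing in $a$. Hence $\hat\psi$ is continuous. The function $H(t)=\max_\lambda(L+t\psi)$ is convex with subgradient $\hat\psi(t)$. So $\hat\psi$ is nondecreasing and $H(t^*)-H(0)=\int_0^{t^*}\hat\psi$. If $\psi(\lambda)=\theta$, then $L(\lambda)\le H(t^*)-t^*\theta$, with equality at $\hat\lambda^{t^*}$.
\end{proof}

\subsection{Nonincreasing baseline hazards}\label{sec:dec}

In a stratum with a nonincreasing hazard the likelihood is bounded, and $N_s$ counts all events in $(0,\tau_s]$. The reflection $x\mapsto\tau_s-x$ turns the maximization into that of Lemma~\ref{lem:char}. We define admissibility after this reflection. Lemma~\ref{lem:dual} then holds unchanged, also if the direction differs between strata.

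\section{The limit distribution}\label{sec:limit}

Let $\BM$ be a standard two-sided Brownian motion and $\X(t)=\BM(t)+t^2$. Define
\[
\M^+(z)=\max_{v\ge0}\{zv-\X(v)\},\qquad \M^-(z)=\max_{u\ge0}\{-zu-\X(-u)\}.
\]
The difference $\M^+-\M^-$ is an increasing homeomorphism of $\R$. Denote its inverse by $h$. Let $\mathbb G$ be the GCM of $\X$, with left derivative $g$, and put $\zeta=-\mathbb G(0)$. Then $h(0)=g(0)$ and $\zeta=\min_z\max(\M^+(z),\M^-(z))$. It is well known that $g(0)$ is distributed as $2\mathbb Z$, where $\mathbb Z=\operatorname{argmin}\X$ has Chernoff's distribution. Put
\[
\sigma^2=\E g(0)^2=4\E\mathbb Z^2\approx1.054,
\]
and let $\ell$ be the length of the linear piece of $\mathbb G$ that covers zero.

The moment identities in the next lemma are versions of Lemma~2.4 and Remark~2.7 in~\cite{G11}; see also Corollary~4 in~\cite{MW}. We prove them in the form needed here.

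\begin{lemma}\label{lem:BM}
Almost surely, $\M^+$ and $\M^-$ are differentiable at $g(0)$, and $h'(0)=1/\ell$. Moreover, $\E\zeta=\sigma^2/2$ and $\E[1/\ell]=2\sigma^2$.
\end{lemma}

\begin{proof}
The processes $\M^+$ and $\M^-$ are independent and convex, and their one-dimensional distributions have no atoms. Each has at most countably many kinks. Conditioning on one of them shows that, almost surely, it has no kink at the point where the two are equal. So at $z=g(0)$ the maximizers $v=V$ and $u=U$ are unique. They are positive, and the derivative of $\M^+-\M^-$ there is $U+V=\ell$.

Let $\M=\max(\M^+,\M^-)$. Its derivative at $z$ is distributed as $\mathbb Z+z/2$. Since $\zeta=\min\M$,
\[
\E\M(0)-\E\zeta=\int_0^\infty\E(\mathbb Z+z/2)^-\dd z+\int_{-\infty}^0\E(\mathbb Z+z/2)^+\dd z=\E\mathbb Z^2 .
\]
By Brownian scaling, $\E\max_t\{-\BM(t)-\vartheta t^2\}=\vartheta^{-1/3}\E\M(0)$. Differentiating at $\vartheta=1$, which convexity permits under the expectation, gives $\E\M(0)=3\E\mathbb Z^2$. Hence $\E\zeta=\sigma^2/2$.

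Fix $\eps>0$ and add $s\min(t^+,\eps)$ to $\X(t)$. This changes $g(0)$ by at most $|s|$, and the derivative at $s=0$ is $\min(V,\eps)/\ell$. The Cameron--Martin formula gives $\E[g(0)\BM(\eps)]=\E[\min(V,\eps)/\ell]$. By monotone convergence,
\[
\E[1/\ell]=\lim_{\eps\downarrow0}\eps^{-1}\E[g(0)\BM(\eps)].
\]
The processes $\bar g(t)=g(t)-2t$ and $\zeta(t)=\X(t)-\mathbb G(t)$ are jointly stationary, and $\BM(\eps)=\int_0^\eps\bar g+\zeta(\eps)-\zeta(0)$. With $D=g(0)-g(-\eps)\ge0$, it follows that
\[
\E[g(0)\BM(\eps)]=\eps\sigma^2+o(\eps)+2\eps\,\E\zeta-\E[\zeta D].
\]
If $D>0$, then $\mathbb G$ touches $\X$ in $[-\eps,0]$, so that $\zeta\le\sup_{[-\eps,0]}|\X|+\eps|g(-\eps)|$. This bound has $L_8$-norm $O(\eps^{1/2})$. Since $\E D=2\eps$, we also have $\|D\|_{8/7}\le\|D\|_1^{3/4}\|D\|_2^{1/4}=O(\eps^{3/4})$. Thus $\E[\zeta D]=o(\eps)$ and $\E[1/\ell]=\sigma^2+2\E\zeta=2\sigma^2$.
\end{proof}

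Near each design point we will compare the data with a Poisson process. Fix a large constant $C_1$. Let $\mathcal P_q$ be the class of nondecreasing $\mu:\R\to[1/C_1,C_1]$ with $\mu(0)=1$ and $\mu'(0)=2q^{-3}$ such that, on $[-q^3/C_1,q^3/C_1]$,
\[
q^{-3}/C_1\le\mu'\le C_1q^{-3},\qquad|\mu''|\le C_1q^{-6},\qquad\mu''\text{ is }C_1q^{-9}\text{-Lipschitz}.
\]
Put $b(\mu)=\mu''(0)/(3\mu'(0)^2)-7/6$. The parameter $q$ is always taken to be large.

Let $N$ be a Poisson process with intensity $\mu\in\mathcal P_q$, and write $N(v)$ for its distribution function, normalized by $N(0)=0$. In~\eqref{Psi}, take $\nu=N$, Lebesgue measure for $W$, and $x=u$. The resulting function $\Psi(\cdot\,;u)$ is almost surely an increasing homeomorphism from $(\mu(-\infty),\mu(\infty))$ onto $\R$. Let $a(\cdot\,;u)$ be its inverse. The argument $u$ is omitted when it is zero, and we put
\[
h_q(y)=q\log a(qy).
\]

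We record two facts about the dependence on $u$. First, if $u$ is not a point of $N$, then
\begin{equation}\label{mono}
\Psi(a;u)=\inf_{v\le u}\{N(v)-av\}-\inf_{v\ge u}\{N(v)-av\},
\end{equation}
which is nonincreasing in $u$. This remains true if $v$ is restricted to an interval. Second, the map $v\mapsto\mu(u)(v-u)$ turns $N$ into a Poisson process with intensity
\[
\mu_u(v)=\mu\big(u+v/\mu(u)\big)/\mu(u).
\]
So $a(\cdot\,;u)/\mu(u)$ is distributed as $a(\cdot)$ is under $\mu_u$. For $|u|\le q^{3/4}$ we have $\mu_u\in\mathcal P_{q_u}$, with a larger constant $C_1$, and uniformly
\begin{equation}\label{shift}
q_u/q\to1,\qquad b(\mu_u)-b(\mu)\to0,\qquad\mu(u)=1+o(q^{-2}).
\end{equation}

\begin{lemma}\label{lem:tail}
Fix $R>0$. The following statements hold uniformly in $\mu\in\mathcal P_q$.
\begin{enumerate}[(i)]
\item $P\big(\sup_{|y|\le R}q|a(qy)-1|>r\big)\le C\mathrm e^{-cr^2}$ for all $r>0$.
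\item Let $1\le r\le q/C_1$. Outside an event of probability $C\mathrm e^{-cr^3}$, the suprema $M^\pm(a)$ are attained within $[-rq^2,rq^2]$ for all $a$ with $q|a-1|\le r/(4C_1)$.
\item All moments of $\zeta_q=q^{-1}\min_a\max(M^+(a),M^-(a))$ are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N'$ be a Poisson process on $[0,\infty)$ with intensity at least $a+\kappa$ (upper sign below) or at most $a-\kappa$ (lower sign). Here $\kappa>0$, and $a$ and $a\pm\kappa$ lie in a fixed compact subset of $(0,\infty)$. If $\vartheta$ is a small multiple of $\kappa$, then $\exp\{\pm\vartheta(av-N'(v))+\vartheta\kappa v/2\}$ is a supermartingale. Hence
\begin{equation}\label{exp}
P\Big(\sup_{v\ge v_0}\pm\big(av-N'(v)\big)\ge x\Big)\le\mathrm e^{-c\kappa(\kappa v_0+x)},\qquad v_0,x\ge0 .
\end{equation}

For (i), it suffices to consider large $r$ and $a=1\pm r/q\in[1/C_1,C_1]$. Take $a=1+r/q$. Since $\mu\le1+C_1/q$ on $[0,q^2]$ and $\mu\le1$ on $(-\infty,0]$, inequality~\eqref{exp} shows that, outside an event of probability $C\mathrm e^{-cr^2}$,
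\[
M^+(a)\ge aq^2-N(q^2)\ge rq/2,\qquad M^-(a)\le rq/4 .
\]
Then $\Psi(a)>Rq$. The case $a=1-r/q$ is symmetric.

For (ii), note that $\mu\ge1+r/(2C_1q)$ beyond $rq^2/2$. Apply~\eqref{exp} to the process started there, with $a=1+r/(4C_1q)$, $v_0=rq^2/2$ and $x=0$. Smaller values of $a$ follow by monotonicity, and the left side is symmetric.

For (iii), use $q\zeta_q\le\max(M^+(1),M^-(1))$. The contribution of $[0,q^2]$ to $M^+(1)$ is $O(q)$ in every $L_k$, by Doob's inequality. So is the contribution of $[q^2,\infty)$, by~\eqref{exp} with $\kappa=1/(C_1q)$ and $v_0=0$. The same applies to $M^-(1)$.
\end{proof}

When $K$ is large, each design point receives a small multiplier. Weak convergence of $h_q$ is then not enough, and we need the mean of its difference quotients over vanishing increments. This is the purpose of part (ii) of the next lemma.

\begin{lemma}\label{lem:poisson}
Let $q\to\infty$, with arbitrary $\mu\in\mathcal P_q$.
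\begin{enumerate}[(i)]
\item $h_q\law h$ locally uniformly, and all moments of $\sup_{|y|\le R}|h_q(y)|$ are bounded.
\item If $0\neq y=y_q\to0$, at any rate, then $(h_q(y)-h_q(0))/y$ is uniformly integrable and converges in distribution to $1/\ell$. In particular, its mean tends to $2\sigma^2$.
\item $\E h_q(0)=\sigma^2b(\mu)/q+o(1/q)$.
\end{enumerate}
\end{lemma}

Because the sequences $\mu$ and $y$ are arbitrary, these conclusions are uniform over $\mathcal P_q$ and, in (ii), over any range of $y$ that shrinks to zero.

\begin{proof}
(i) The process $q^{-1}(N(q^2t)-q^2t)$ converges in distribution to $\X$, locally uniformly. By Lemma~\ref{lem:tail}(ii), the functions $q^{-1}M^\pm(1+z/q)$ converge jointly to $\M^\pm(z)$, locally uniformly in $z$. So the inverses of their differences converge to $h$. The moment bound follows from Lemma~\ref{lem:tail}(i).

\medskip
(ii) The function $a(\cdot)$ is bounded away from zero, and $a(0)$ and $a(qy)$ tend to one in probability. It therefore suffices to treat $Q=q(a(qy)-a(0))/y$. Pass to an almost surely convergent version of the processes in (i). Then $1/Q$ is a difference quotient of $q^{-1}(M^+-M^-)(1+z/q)$ between two points that tend to $g(0)$. Both terms are convex, and their limits are differentiable at $g(0)$ by Lemma~\ref{lem:BM}. Hence $1/Q\to\ell$.

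To prove uniform integrability, put $\eta=q|y|$ and write
\[
Q=|y|^{-1}\int\big\{\Psi(1+z/q)\text{ lies between }0\text{ and }qy\big\}\dd z,
\]
where $a=1+z/q$ ranges over $(\mu(-\infty),\mu(\infty))$. Let $q^2U(z)$ and $q^2V(z)$ be the lengths of the intervals attaining $M^-(a)$ and $M^+(a)$. For almost every $z$ they are unique, and the derivative of $\Psi(1+z/q)$ is $q(U(z)+V(z))$. Fix $\eps\in(0,1)$. The set where $U+V>\eps$ contributes at most $1/\eps$ to $Q$. Since the two halves of $N$ are independent,
\begin{equation}\label{ui}
\E(Q-1/\eps)^+\le|y|^{-1}\int P\big(U(z)\le\eps\big)\,\pi_q(z)\dd z,
\end{equation}
where $\pi_q(z)=\sup_xP\big(M^+(a)\in[x,x+\eta],\,V(z)\le1\big)$.

The process $av-N(v)$ has no upward jumps. On the event in the definition of $\pi_q(z)$, it almost surely hits the level $x^+$ by time $q^2$, and afterwards never exceeds that level by more than $\eta$. On $[0,2q^2]$ we have $\mu\le\bar\mu=1+2C_1/q$. By the strong Markov property, $\pi_q(z)\le P(T^*\ge q^2)$, where $T^*$ is the first passage time of $av-N'(v)$ above $\eta$, and $N'$ has constant intensity $\bar\mu$.

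By optional stopping, $\E\exp(-sT^*)=\exp(-\eta\phi)$ for $s>0$, where $\phi=\phi(s)$ is the positive root of
\[
a\phi-\bar\mu(1-\mathrm e^{-\phi})=s .
\]
Put $\kappa=a-\bar\mu=(z-2C_1)/q$. The left-hand side is at least $\phi(2\kappa+a\phi)/(2+\phi)$, so $\phi(q^{-2})\le C(1+|z|)/q$. Consequently,
\[
\pi_q(z)\le2\big(1-\E\mathrm e^{-T^*/q^2}\big)\le C|y|(1+|z|).
\]
If $z\ge4C_1$, then $\kappa\ge z/(2q)$, and the Laplace transform gives $\E(T^*)^2=\eta^2/\kappa^2+\eta\bar\mu/\kappa^3$. In this range, Markov's inequality yields $\pi_q(z)\le C|y|z^{-2}$.

Next let $z\le-4C_1$. If $U(z)\le1$, then $N[-2q^2,-u)\le a(2q^2-u)$ for some $u\in[0,q^2]$. The intensity to the right of $-2q^2$ is at least $a+|z|/(2q)$. So~\eqref{exp}, with $v_0=q^2$, gives $P(U(z)\le1)\le\mathrm e^{-cz^2}$.

Together, these bounds dominate $|y|^{-1}P(U(z)\le\eps)\pi_q(z)$ by $C/(1+z^2)$. For fixed $z$, the factor $|y|^{-1}\pi_q(z)$ is bounded, and $U(z)$ converges in distribution to the maximizer in $\M^-(z)$, which is almost surely positive. By Fatou's lemma and dominated convergence, the right-hand side of~\eqref{ui} tends to zero when first $q\to\infty$ and then $\eps\downarrow0$. This proves (ii).

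\medskip
(iii) Let $G$ be the GCM of $N(\cdot)$. Then $a(0)$ is a subgradient of $G$ at zero, so
\[
G(0)-G(-1)\le a(0)\le G(1)-G(0).
\]
Moreover, $N(u)-G(u)$ is distributed as $q\zeta_q$ is under $\mu_u$, and $\E N(\pm1)=\pm1+O(q^{-3})$. Put $\gamma=q^6(\mu''(0)-2\mu'(0)^2)$. We will show that
\begin{equation}\label{gap}
\E_{\mu_u}\zeta_q-\E_\mu\zeta_q=-\frac{u\gamma\sigma^2}{12q^3}+o(q^{-3}),\qquad u=\pm1 .
\end{equation}
This gives $\E a(0)=1+\gamma\sigma^2/(12q^2)+o(q^{-2})$. By (i) and a Taylor expansion,
\[
\E\log a(0)=\sigma^2q^{-2}(\gamma/12-1/2)+o(q^{-2}),
\]
which is the assertion, because $\gamma/12-1/2=b(\mu)$.

Define $\zeta_q^r$ as $\zeta_q$, but with $N$ restricted to $[-rq^2,rq^2]$. Then $0\le\zeta_q^r\le\zeta_q$, with equality on the right if both suprema $M^\pm(a(0))$ are attained in this window. By Lemma~\ref{lem:tail}, $\|\zeta_q-\zeta_q^r\|_2\le C\mathrm e^{-cr^2}$ for $1\le r\le r_q=\lceil\log q\rceil$, under both $\mu$ and $\mu_u$. So we may replace $\zeta_q$ by $\zeta_q^{r_q}$ in~\eqref{gap}.

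From the definition of $\mu_u$ we obtain $\mu_u'(v)-\mu'(v)=u\gamma q^{-6}+O((1+|v|)q^{-9})$ for $|v|\le r_qq^2$. Hence, on this window,
\[
f(v):=\mu_u(v)/\mu(v)-1=u\gamma q^{-6}v+O(r_q^2q^{-5}).
\]
The likelihood ratio of the two Poisson processes on the window equals $1+\int f\,(\mathrm dN-\mu\dd v)$, plus a remainder with second moment $\mathrm e^x-1-x$, where $x=\int f^2\mu\dd v=O(r_q^3q^{-6})$. Therefore the left-hand side of~\eqref{gap} is $u\gamma q^{-3}H_q(r_q)+o(q^{-3})$, where
\[
H_q(r)=\E\big[\zeta_q^r\mathcal J_q(r)\big],\qquad\mathcal J_q(r)=q^{-3}\int_{|v|\le rq^2}v\,(\mathrm dN-\mu\dd v).
\]
By independence of increments,
\[
|H_q(r+1)-H_q(r)|=\big|\E[(\zeta_q^{r+1}-\zeta_q^r)\mathcal J_q(r+1)]\big|\le Cr^{3/2}\mathrm e^{-cr^2}.
\]
So the limit of $H_q(r_q)$ can be computed by letting first $q\to\infty$ and then $r\to\infty$.

Let $-\zeta^r_\vartheta$ be the value at zero of the GCM of $\BM(t)+\vartheta t^2$ on $[-r,r]$. For fixed $r$, weak convergence, the moment bounds and the Cameron--Martin formula give
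\[
H_q(r)\to\E\Big[\zeta^r_1\int_{-r}^rt\dd\BM(t)\Big]=\frac12\,\frac{\partial}{\partial\vartheta}\E\zeta^r_\vartheta\Big|_{\vartheta=1}.
\]
The functions $\vartheta\mapsto\E\zeta_\vartheta^r$ are convex. As $r\to\infty$ they increase to $\vartheta^{-1/3}\E\zeta$, by Brownian scaling, so their derivatives converge as well. Hence $H_q(r_q)\to-\E\zeta/6=-\sigma^2/12$, which proves~\eqref{gap}.
\end{proof}

We now return to the Cox model. For $s=s_j$ and $x\in J$, put
\[
u_j(x)=m\lambda_{0s}(x_j)\int_{x_j}^x\Phi_s(v)\dd v,\qquad\mu_j(u_j(x))=\frac{\lambda_{0s}(x)}{\lambda_{0s}(x_j)},
\]
and extend $\mu_j$ continuously by constants outside $u_j(J)$. If $\lambda_{0s}$ is nondecreasing, differentiation and (A2) show that $\mu_j\in\mathcal P_{q_j}$ and $b(\mu_j)=b_j$, with $q_j$ and $b_j$ as in~\eqref{qb}. If $\lambda_{0s}$ is nonincreasing, the same holds for the reflection of $\mu_j$, which is then used in its place.

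\begin{lemma}\label{lem:couple}
Assume (A1)--(A3) and fix $R>0$. With probability tending to one, $t/\rho_m$ is admissible for all $|t|\le R$. On an extension of the probability space there are independent processes $h_{m1},\ldots,h_{mK}$, with $h_{mj}$ distributed as $h_{q_j}$ is under $\mu_j$, such that for every fixed $t$,
\begin{equation}\label{approx}
\frac{\hat\psi(t/\rho_m)-\psi(\lambda_0)}{\rho_m}=\sum_{j=1}^K\omega_{mj}\,h_{mj}(\omega_{mj}t)+o_p(1).
\end{equation}
\end{lemma}

\begin{proof}
We first take all hazards to be nondecreasing. We use the following time change theorem~\cite{meyer,AH}. Finitely many counting processes with continuous compensators and no common jumps can be represented, on an extension of the probability space, as independent unit Poisson processes evaluated at their compensators. The events in stratum $s$ have compensator $A_s(B)=\int_B\lambda_{0s}(x)Y_s(\beta_0,x)\dd x$.

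\medskip\noindent\emph{Step 1: a good event.}
At most $K$ strata contain design points. With probability tending to one we have, in all of them,
\begin{gather}
|\hb-\beta_0|\le m^{-1/2}\log m,\qquad\sup_{x\in J}|Y_s(\beta_0,x)-m\Phi_s(x)|\le m^{1/2}\log m,\label{E1}\\
|N_s(B)-A_s(B)|\le C\big(A_s(B)^{1/2}\log m+\log^2m\big)\quad\text{for all intervals }B.\label{E2}
\end{gather}
The second bound in~\eqref{E1} follows from Hoeffding's inequality on a grid of mesh $1/m$ and monotonicity in $x$. For~\eqref{E2}, apply the time change to stratum $s$. It has at most $C_0m$ events, so the total mass of $A_s$ is at most $2C_0m$, except with exponentially small probability. Now use Bernstein's inequality for the intervals with integer endpoints in $[0,2C_0m+1]$. In both cases the exceptional probability per stratum is $O(m^2\mathrm e^{-c\log^2m})$.

We work on this event. At the multiplier $t/\rho_m$, the mass added at $x_j$ is $\eta_j=q_j\omega_{mj}t=O(m^{1/3})$. A stratum contains $O(1/\delta_m)$ design points, so its added masses have total variation $o(m)$. There are at least $cm$ events before $I$, and $\tau_s\ge\max J$. This proves admissibility.

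\medskip\noindent\emph{Step 2: localization.}
Fix $j$, drop the index $s=s_j$, and write $\nu=\nu^{t/\rho_m}$ and $I_j=[x_j-\delta_m,x_j+\delta_m]$. Suppose that $|a/\lambda_0(x_j)-1|\le c_1\delta_m$, for a sufficiently small constant $c_1$.

Let $B$ be an interval that starts at $x_j+\delta_m/2$ and extends beyond $I_j$. By (A1), (A2) and~\eqref{E1},
\[
a\hW(B)\le(1-c\delta_m)A(B),\qquad A(B)\ge cm|B\cap J|\ge cm\delta_m/2 .
\]
Since $m\delta_m^3=\log^3m$, inequality~\eqref{E2} gives $N(B)-A(B)=o(\delta_mA(B))$. The interval $B$ contains at most $C|B\cap J|/\delta_m$ design points, so
\[
|\nu(B)-N(B)|\le Cm^{-2/3}A(B)/\delta_m=o(\delta_mA(B)).
\]
Hence $(a\hW-\nu)(B)<0$.

If instead $B$ ends at $x_j-\delta_m/2$ and extends beyond $I_j$ to the left, then $A(B)\le(1-c\delta_m)a\hW(B)$. The same error bounds hold with $a\hW(B)$ in place of $A(B)$, and give $(\nu-a\hW)(B)<0$. So both suprema in~\eqref{Psi}, at $x=x_j$, may be restricted to $I_j$. On $I_j\setminus\{x_j\}$ we have $\nu=N$ by (A3), and $\nu\{x_j\}=\eta_j$ almost surely.

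\medskip\noindent\emph{Step 3: coupling.}
Apply the time change theorem to the $K$ processes that count the events of stratum $s_j$ in $I_j$. They have no common jumps, by (A3). Run the $j$th unit Poisson process on the deterministic clock $\int\mu_j$, starting from $u_j(x_j-\delta_m)$, and extend it independently to the left. This gives independent Poisson processes $N^j$ with intensities $\mu_j$. Let $a_j(\eta;u)$ and $h_{mj}$ be the associated functions.

Define an increasing map $\chi$ on $I_j$ by
\[
\int_{u_j(x_j-\delta_m)}^{\chi(x)}\mu_j(v)\dd v=A[x_j-\delta_m,x].
\]
It maps the events in $I_j$ onto the points of $N^j$ in $\chi(I_j)$. If $Y(\beta_0,\cdot)$ were equal to $m\Phi$, we would have $\chi=u_j$. So~\eqref{E1} gives $|\chi-u_j|\le Cm\eps_m$, where $\eps_m=m^{-5/6}\log^2m$. In particular, $|\chi(x_j)|\le q_j^{3/4}$. Since $\mu_j'=O(1/m)$, we also have, almost everywhere on $I_j$,
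\[
\chi'(x)=\frac{\lambda_0(x)Y(\beta_0,x)}{\mu_j(\chi(x))}=(1+O(\eps_m))\,\lambda_0(x_j)Y(\beta_0,x).
\]

Put $e_j=\log\big(Y(\hb,x_j)/Y(\beta_0,x_j)\big)$, so that $|e_j|\le C_0|\hb-\beta_0|$. The function $Y(\hb,\cdot)-\mathrm e^{e_j}Y(\beta_0,\cdot)$ vanishes at $x_j$. It changes by $O(|\hb-\beta_0|)$ for each of the $O(m\delta_m)$ subjects with follow-up time in $I_j$. Hence, for all intervals $B\subset I_j$,
\begin{equation}\label{transfer}
N(B)=N^j(\chi(B)),\qquad\hW(B)=(1+O(\eps_m))\,\frac{\mathrm e^{e_j}}{\lambda_0(x_j)}\,|\chi(B)| .
\end{equation}

Let $a_j^\pm=a_j(\eta_j;\pm q_j^{3/4})$. Apply Lemma~\ref{lem:tail}(i) and (ii) to the shifted intensities, with $r$ equal to small multiples of $\log m$. With probability tending to one, for all $j$, we have $|a_j^\pm-1|\le c_1\delta_m/2$, and the suprema that define $a_j^\pm$ are attained in $\chi(I_j)$.

Take $a=\lambda_0(x_j)\,a_j^+\exp(-e_j+C\eps_m)$ with $C$ large. This value lies in the range covered by Step~2. By~\eqref{transfer}, and by~\eqref{mono} restricted to $\chi(I_j)$, the function $\Psi$ computed from the data satisfies $\Psi(a)\ge\eta_j$. By Lemma~\ref{lem:char}, $a$ is an upper bound for $\hat\lambda^{t/\rho_m}(x_j)$. The lower bound is obtained in the same way, and so
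\begin{equation}\label{sandwich}
\log a_j^--C\eps_m\le\log\frac{\hat\lambda^{t/\rho_m}(x_j)}{\lambda_0(x_j)}+e_j\le\log a_j^++C\eps_m .
\end{equation}

\medskip\noindent\emph{Step 4: summation.}
By~\eqref{mono}, $h_{mj}(\omega_{mj}t)$ lies between $q_j\log a_j^-$ and $q_j\log a_j^+$. So, by~\eqref{sandwich}, the error in~\eqref{approx} is at most
\begin{equation}\label{err}
\sum_j|\omega_{mj}|\,q_j\log(a_j^+/a_j^-)+CK^{1/2}m^{1/3}\big(|\hb-\beta_0|+\eps_m\big).
\end{equation}

We claim that, uniformly in $\mu\in\mathcal P_q$ and $|y|\le R$,
\[
q\,\E\log a(qy;q^{3/4})-q\,\E\log a(qy;-q^{3/4})=o(|y|+1/q).
\]
It suffices to check this along sequences $y\to y_0$, using~\eqref{shift} and Lemma~\ref{lem:poisson}. If $y_0\ne0$, both terms tend to $\E h(y_0)$. If $y_0=0$, both equal $2\sigma^2y+\sigma^2b(\mu)/q+o(|y|+1/q)$. This proves the claim. By~\eqref{l1}, the first term in~\eqref{err}, which is nonnegative, has mean $o(1)$.

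By (A3), $K\le CS/\delta_m\le Cn/(m\delta_m)$. Hence
\[
K^{1/2}m^{1/3}|\hb-\beta_0|=O_p\big((\log m)^{-1/2}\big),\qquad K^{1/2}m^{1/3}\eps_m=O(m^{-1/6}\log^2m).
\]
This proves~\eqref{approx}.

In a nonincreasing stratum, admissibility follows from the events after $I$, and the two cases in Step~2 are interchanged. The time change and~\eqref{transfer} are derived in forward time, exactly as above. We then reflect both the data, as in Section~\ref{sec:dec}, and the process $N^j$. The reflected process is Poisson with intensity in $\mathcal P_{q_j}$, and the rest of the proof applies unchanged.
\end{proof}

We can now describe the limit for arbitrary weights. Label the design points so that $|\omega_{m1}|\ge|\omega_{m2}|\ge\cdots$, and put $\omega_{mj}=0$ for $j>K$. Define
\begin{equation}\label{dm}
d_m=\frac{\psi(\lambda_0)-\theta}{\rho_m}+\sigma^2\sum_{j=1}^K\frac{\omega_{mj}b_j}{q_j}.
\end{equation}

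\begin{theorem}\label{thm:general}
Assume (A1)--(A3). Suppose that $d_m\to d\in\R$ and that $\omega_{mj}\to\omega_j$ for each $j\ge1$. Put $\omega_0=(1-\sum_{j\ge1}\omega_j^2)^{1/2}$. Let $h_1,h_2,\ldots$ be copies of $h$ and let $\mathcal N$ be standard normal, all independent. Then
\[
2\log\xi_n(\theta)\law\max_{t\in\R}\Big(-2\int_0^t\Gamma(v)\dd v\Big),
\]
where
\[
\Gamma(t)=d+\sum_{j\ge1}\omega_jh_j(\omega_jt)+\omega_0\sigma\mathcal N+2\omega_0^2\sigma^2t .
\]
\end{theorem}

\begin{proof}
We first check that $\Gamma$ is well defined. The series $\sum_j\omega_jh_j(0)$ converges almost surely, because its terms are independent and centred, with summable variances. Lemma~\ref{lem:poisson}(i) and (ii) imply that $\E|h(y)-h(0)|\le C|y|$ for $|y|\le R$. Each function $\omega_j(h_j(\omega_jt)-h_j(0))$ is nondecreasing in $t$, so the sum of these functions converges locally uniformly, almost surely. Thus $\Gamma$ is continuous and strictly increasing, and $\Gamma(\pm\infty)=\pm\infty$.

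Put $\Gamma_m(t)=(\hat\psi(t/\rho_m)-\theta)/\rho_m$, and fix finitely many values of $t$. By Lemma~\ref{lem:poisson}(i), we can let $k_m\to\infty$, with $k_m\le\log m$, so slowly that $\sum_{j>k_m}\omega_{mj}^2\to\omega_0^2$ and, jointly for these $t$,
\[
\sum_{j\le k_m}\omega_{mj}h_{mj}(\omega_{mj}t)\law\sum_{j\ge1}\omega_jh_j(\omega_jt).
\]
The remaining terms in~\eqref{approx} are independent of these, and their weights satisfy $|\omega_{mj}|\le k_m^{-1/2}\to0$. For $t\neq0$, with sums over $k_m<j\le K$, they add up to
\[
\sum\omega_{mj}\E h_{mj}(0)+\sum\omega_{mj}\big(h_{mj}(0)-\E h_{mj}(0)\big)+t\sum\omega_{mj}^2\,\frac{h_{mj}(\omega_{mj}t)-h_{mj}(0)}{\omega_{mj}t}.
\]
For $t=0$ the last term is absent.

By Lemma~\ref{lem:poisson}(iii) and~\eqref{l1}, the first sum differs by $o(1)$ from the second term in~\eqref{dm}. By Lemma~\ref{lem:poisson}(i) and Lyapunov's theorem, the second sum converges in distribution to $\omega_0\sigma\mathcal N$. By Lemma~\ref{lem:poisson}(ii), the quotients in the third sum are uniformly integrable, and their means tend uniformly to $2\sigma^2$. They are independent and their weights tend uniformly to zero. Truncation and Chebyshev's inequality therefore show that the third term tends to $2\omega_0^2\sigma^2t$ in probability.

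By Lemma~\ref{lem:couple}, the finite dimensional distributions of $\Gamma_m$ converge to those of $\Gamma$. As $\Gamma_m$ is monotone and $\Gamma$ is continuous, the convergence holds in the uniform norm on $[-R,R]$. On the event $\Gamma_m(-R)<0<\Gamma_m(R)$, Lemma~\ref{lem:dual} gives
\[
2\log\xi_n(\theta)=\max_{|t|\le R}\Big(-2\int_0^t\Gamma_m(v)\dd v\Big).
\]
The lower limit of the probability of this event tends to one as $R\to\infty$. The continuous mapping theorem completes the proof.
\end{proof}

\begin{remark}
Under $H_0$ the sequence $d_m$ is bounded, by~\eqref{l1}. Every subsequence then has a further subsequence to which Theorem~\ref{thm:general} applies, so the theorem describes all null limits under (A1)--(A3). For $K=1$ the null limit is $2\int_{g(0)}^0(\M^+-\M^-)(z)\dd z$, which by~\cite{nane} has the distribution $\mathbb D$. The ratio of two hazards is the case $K=2$.
\end{remark}

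When no weight dominates, the unknown constants disappear from the null limit.

\begin{theorem}\label{thm:half}
Assume (A1)--(A3), and suppose that $\max_jw_j^2/\sum_jw_j^2\to0$.
\begin{enumerate}[(i)]
\item If $H_0$ holds and $K=o(m^{2/3})$, then
\[
2\log\xi_n(\theta)\law\tfrac12\,\chi^2_1 .
\]
The condition on $K$ holds automatically if the number of strata is bounded.
\item More generally, if $d_m\to d\in\R$, then $2\log\xi_n(\theta)\law\frac12(\mathcal N+d/\sigma)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $q_j\asymp m^{1/3}$, we have $\max_j|\omega_{mj}|\to0$. Theorem~\ref{thm:general} applies with $\omega_0=1$ and $\Gamma(t)=d+\sigma\mathcal N+2\sigma^2t$. The limit is
\[
\max_t\big(-2(d+\sigma\mathcal N)t-2\sigma^2t^2\big)=\frac{(d+\sigma\mathcal N)^2}{2\sigma^2},
\]
which proves (ii). In (i), $d_m\to0$ by~\eqref{l1}. If $S$ is bounded, then $K=O(1/\delta_m)=o(m^{2/3})$.
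\end{proof}

\begin{remark}
The separation in (A3) exceeds the typical length of a step of the estimator by a logarithmic factor. It is used to make the design points asymptotically independent and to make the error in $\hb$ negligible. Denser designs are not covered by our results.
\end{remark}

\section{Confidence intervals}\label{sec:ci}

Assume (A1)--(A3) and $\max_jw_j^2/\sum_jw_j^2\to0$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal distribution, and define
\[
C_{n,\alpha}=\big\{\theta:\ 2\log\xi_n(\theta)\le z_{\alpha/2}^2/2\big\}.
\]
As functions of $\log\lambda$, the loglikelihood is concave and $\psi$ is linear. So the statistic is convex in $\theta$, and $C_{n,\alpha}$ is an interval. By Lemma~\ref{lem:dual}, its endpoints can be found by a search over the single multiplier $t$, each step of which requires one GCM per stratum. If $K=o(m^{2/3})$, Theorem~\ref{thm:half} shows that $C_{n,\alpha}$ covers $\psi(\lambda_0)$ with probability tending to $1-\alpha$.

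For $\alpha=0.05$ the critical value is $1.921$. The tabulated quantile $2.287$ of $\mathbb D$ used in~\cite{nane} would give a test of asymptotic level $0.032$, and the quantile $3.841$ of $\chi_1^2$ would give level $0.006$.

The proof of Theorem~\ref{thm:general} shows that $\Gamma_m(t)-\Gamma_m(0)\to2\sigma^2t$ in probability, locally uniformly. By Lemma~\ref{lem:dual}, $2\log\xi_n(\hat\psi(0)+\rho_mx)\to x^2/(2\sigma^2)$ in probability for every $x$. By convexity, the endpoints of $C_{n,\alpha}$ are
\[
\hat\psi(0)\pm z_{\alpha/2}\,\sigma\rho_m\,(1+o_p(1)).
\]
This is the normal interval that one could form if the $K$ constants $q_j$, and in particular all the derivatives $\lambda_{0s_j}'(x_j)$, were known. The likelihood ratio method attains it without estimating them.

Finally, the condition $K=o(m^{2/3})$ cannot be weakened to $K=O(m^{2/3})$. Take $K$ strata of size $m$, each following the simulation design of~\cite{nane}. Thus $\lambda_{0s}(x)=2x$, $\beta_0=1/2$, and the covariate and the censoring time are independent and uniform on $(0,1)$. Give each stratum the design point $x_0=\sqrt{\log2}$ and the weight $1/K$. Then
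\[
\Phi(x)=(1-x)\,\E\big[\mathrm e^{Z/2}\exp(-x^2\mathrm e^{Z/2})\big],
\]
so that $-\Phi'(x)/\Phi(x)\ge(1-x)^{-1}+2x$. By~\eqref{qb},
\[
b_j\ge\frac13\Big(\frac{x_0}{1-x_0}+2x_0^2\Big)-\frac76>0.9 .
\]
If $K/m^{2/3}\to\kappa\in(0,\infty)$, then under $H_0$ the sequence $d_m=\sigma^2b_1K^{1/2}/q_1$ tends to a limit $d$ that is a fixed positive multiple of $\sqrt\kappa$. By Theorem~\ref{thm:half}(ii), the coverage probability tends to
\[
P\big(|\mathcal N+d/\sigma|\le z_{\alpha/2}\big)<1-\alpha,
\]
and this limit decreases to zero as $\kappa\to\infty$. In terms of the total sample size $n=Km$, the threshold lies at $K\asymp n^{2/5}$ strata, where the interval has length of order $n^{-2/5}$.

\end{document}
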